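# A SHORT PROOF OF THE BIRGE–WETS BOUND BY MEANS OF AFFINE MINORANTS

Claude

*Autonomous unpublished manuscript*

The Birge–Wets bound on the expectation of a lower semicontinuous proper convex function of an integrable random vector in $R^N$ is derived from one linear identity and monotone convergence. The proof covers mean value constraints and piecewise linear constraints, and uses neither a measurable selection nor an induction on the dimension.

*Key words.* Generalized moment problems, Edmundson–Madansky inequality, recession functions.

## 1. Introduction: The generalized moment problem

Given a set $\Xi\subset R^N$ and functions $v_0,\dots,v_m$, consider the problem

$$
\begin{aligned}
&\text{maximize } \int v_0(\xi)P(d\xi)\ \text{ over probability measures } P \text{ on } \Xi,\\
&\text{subject to } \int v_i(\xi)P(d\xi)=\beta_i,\qquad i=1,\dots,m.
\end{aligned}\tag{1.1}
$$

In stochastic programming $v_0$ is typically a convex recourse cost, and an upper bound for (1.1) takes the place of an expensive integration. When the constraints fix the mean, such bounds are obtained by moving the mass to extreme points. This idea goes back to Edmundson [5] and Madansky [9]; see [10] for a survey. Gassmann and Ziemba [6] treated certain unbounded polyhedra. Birge and Wets [3, Theorems 2.1 and 3.1] allowed every closed convex set and every lower semicontinuous proper convex $v_0$, as well as piecewise linear constraints. This paper gives a simpler proof of those two theorems.

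Birge and Wets represent each $\xi\in\Xi$ by extreme points and directions. They bound $v_0(\xi)$ pointwise, using the convexity of $v_0$ and the sublinearity of its recession function, and then integrate the representing measures against $P$. The last step requires representations that depend measurably on $\xi$. This is assumed in [3], after (2.9), and for general $\Xi$ it calls for a selection argument.

The shortest way around this that we know from earlier work comes from the geometric theory of moments of Richter [11] and Kemperman [7]; for recent accounts see Timpanaro [13, § 2.1.2] and Klebanov [8, Theorem 3.4]. One keeps the pointwise bound and adds the theorem that the mean of $(\xi,v_0(\xi))$ belongs to the convex hull of the graph of $v_0$. Membership in the *closed* hull is not enough (see § 4), and removing the closure takes an induction on the dimension through supporting hyperplanes. Infinite expectations need a further truncation.

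The proof below dispenses with the pointwise bound and with both ways of integrating it. We approximate $v_0$ from below by a maximum of finitely many affine functions, and split $P$ according to which one is largest. On each piece the integral depends only on the mass and the mean. Hence only one point per piece has to be represented, and doing so leaves the integral unchanged.

The devices themselves are classical. Countably many affine minorants appear in the textbook proof of the conditional Jensen inequality. Splitting a measure along the pieces of a maximum of affine functions is familiar from the comparison theorem of Cartier, Fell and Meyer [4], [1, § I.3], and from moment problems with piecewise linear objectives, as in Bertsimas, Doan, Natarajan and Teo [2]. Our contribution is to show that these devices yield the theorems of [3] in full, including recession directions and infinite values. The results are numbered as in [3].

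## 2. Linear constraints

Let $\Xi\subset R^N$ be nonempty, closed and convex, and let $P$ be a Borel probability measure on $\Xi$ with finite mean $\bar\xi$. Let $E$ and $D$ be subsets of $R^N$ that *generate* $\Xi$, in the sense that

$$
\Xi\subset \operatorname{co}E+\operatorname{pos}D. \tag{2.1}
$$

Here co and pos denote the sets of finite convex and finite nonnegative combinations, with $0\in\operatorname{pos}D$.

The sets $E=\operatorname{ext}\Xi$ and $D=\text{ext-rc}\,\Xi$ of [3] are chosen there so that (2.1) holds. This rests on the classical fact that a closed convex set containing no line is generated by its extreme points and extreme directions [12, Theorem 18.5], any lines being split off first. We use no property of $E$ and $D$ other than (2.1).

Let $v_0:R^N\to(-\infty,+\infty]$ be lower semicontinuous, proper and convex. Fix a point $y$ with $v_0(y)<\infty$. The *recession function* of $v_0$ is

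$$
\operatorname{rc}v_0(r):=\sup_{t>0}\frac{v_0(y+tr)-v_0(y)}{t}. \tag{2.2}
$$

For finitely supported nonnegative measures $\lambda$ on $E$ and $\mu$ on $D$, put

$$
M(\lambda,\mu):=\sum_e\lambda(e)\,e+\sum_r\mu(r)\,r,\qquad
V(\lambda,\mu):=\sum_e\lambda(e)\,v_0(e)+\sum_r\mu(r)\operatorname{rc}v_0(r),
$$

where the sums run over the points of positive weight.

We need two basic facts about closed convex sets and functions.

(a) *If $P(A)>0$, the conditional mean of $\xi$ given $A$ lies in $\Xi$.* Indeed, $\Xi$ is the intersection of the closed half-spaces that contain it [12, Theorem 11.5], and averaging preserves linear inequalities.

(b) *There is a sequence of affine functions $f_k(\xi)=g_k\cdot\xi+c_k$ with $v_0=\sup_k f_k$.* Indeed, $v_0$ is the supremum of all its affine minorants $f$ [12, Theorem 12.1], and the union of the open sets $\{(\xi,t):t<f(\xi)\}\subset R^{N+1}$ is the union of countably many of them.

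Since $f_k\le v_0$, the quotient in (2.2) is at least $g_k\cdot r+(f_k(y)-v_0(y))/t$, which tends to $g_k\cdot r$ as $t\to\infty$. Thus, for all $e$ and $r$,

$$
f_k(e)\le v_0(e),\qquad g_k\cdot r\le\operatorname{rc}v_0(r). \tag{2.3}
$$

Fix $n$, and partition $\Xi$ into Borel sets $A_1,\dots,A_n$ such that $f_k=\max_{j\le n}f_j$ on $A_k$, ties going to the smallest index. If $P(A_k)>0$, then by (a) we may expand the conditional mean on $A_k$ according to (2.1). Multiplying the weights by $P(A_k)$ gives finitely supported $\lambda_k,\mu_k\ge0$ with

$$
\lambda_k(E)=P(A_k),\qquad M(\lambda_k,\mu_k)=\int_{A_k}\xi\,P(d\xi). \tag{2.4}
$$

If $P(A_k)=0$, take $\lambda_k=0$ and $\mu_k=0$. The sums $\lambda:=\sum_k\lambda_k$ and $\mu:=\sum_k\mu_k$ satisfy $\lambda(E)=1$ and $M(\lambda,\mu)=\bar\xi$. Because $f_k$ is affine, (2.4) determines its integral over $A_k$. Using this and then (2.3), we obtain

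$$
\int\max_{k\le n}f_k\,dP
=\sum_{k=1}^n\Big[\sum_e\lambda_k(e)f_k(e)+\sum_r\mu_k(r)\,g_k\cdot r\Big]
\le V(\lambda,\mu). \tag{2.5}
$$

As $n\to\infty$, the integrand on the left increases to $v_0$ and stays above the integrable function $f_1$. By monotone convergence, the left side tends to $\int v_0\,dP\in(-\infty,+\infty]$. This proves the following theorem.

**THEOREM 2.1** (Birge and Wets). *Let $\Xi\subset R^N$ be a nonempty closed convex set generated by $E$ and $D$. Let $P$ be a Borel probability measure on $\Xi$ with finite mean $\bar\xi$, and let $v_0$ be a lower semicontinuous proper convex function on $R^N$. Then*

$$
\int v_0(\xi)P(d\xi)\le U(\bar\xi):=\sup\big\{V(\lambda,\mu)\ \big|\ \lambda(E)=1,\ M(\lambda,\mu)=\bar\xi\,\big\}, \tag{2.6}
$$

*where $\lambda$ and $\mu$ range over the finitely supported nonnegative measures on $E$ and $D$. The value $+\infty$ is allowed on both sides.*

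In [3, (2.12)] the supremum is taken under the same constraints over all nonnegative Borel measures. That supremum is at least $U(\bar\xi)$, so (2.6) implies the statement given there. When $E$ and $D$ are finite, $U(\bar\xi)$ is the value of a linear program.

**COROLLARY 2.2.** *Let $P$ have finite mean $\bar\xi$ and be carried by a set $\Xi\subset C:=\operatorname{co}(e^1,\dots,e^p)+\operatorname{pos}(r^1,\dots,r^q)$. Let $v_0$ be any measurable function whose integral is defined, and let $h$ be a lower semicontinuous proper convex function on $R^N$ with $v_0\le h$ on $\Xi$. Then*

$$
\int v_0\,dP\le\sup\Big\{\sum_j\lambda_jh(e^j)+\sum_i\mu_i\operatorname{rc}h(r^i)\ \Big|\ \lambda,\mu\ge0,\ \sum_j\lambda_j=1,\ \sum_j\lambda_je^j+\sum_i\mu_ir^i=\bar\xi\Big\}.
$$

PROOF. A finitely generated convex set is closed [12, Theorem 19.1]. Apply Theorem 2.1 to $h$ on $C$, and use $\int v_0\,dP\le\int h\,dP$. ∎

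## 3. Piecewise linear constraints

Now $\Xi$ need not be closed or convex. Let $P$ be a Borel probability measure on $\Xi$ with finite mean, and let $\Xi_1,\dots,\Xi_L$ be a measurable partition of $\Xi$ on which the constraint functions are affine:

$$
v_i(\xi)=a_{il}\cdot\xi-\alpha_{il}\quad\text{for }\xi\in\Xi_l,\qquad i=1,\dots,m. \tag{3.1}
$$

Enclose each $\Xi_l$ in a nonempty closed convex set $C_l$, generated by $E_l$ and $D_l$. Write $p_l=P(\Xi_l)$, and let $\bar\xi^l$ be the conditional mean on $\Xi_l$, chosen arbitrarily if $p_l=0$.

If $p_l>0$, apply Theorem 2.1 to the conditional distribution on $\Xi_l$, regarded as a measure on $C_l$. After multiplication by $p_l$ this gives

$$
\int_{\Xi_l}v_0\,dP\le\sup\big\{V(\lambda_l,\mu_l)\ \big|\ \lambda_l(E_l)=p_l,\ M(\lambda_l,\mu_l)=p_l\bar\xi^l\big\}, \tag{3.2}
$$

with $\lambda_l$ on $E_l$ and $\mu_l$ on $D_l$. If $p_l=0$, the zero measures show that (3.2) still holds.

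Add these inequalities. The $L$ pairs vary independently, so the sum of the suprema is the supremum of the sum. Finally, replace the equations $M(\lambda_l,\mu_l)=p_l\bar\xi^l$ by their linear consequences (3.4) below, which can only increase the supremum. We arrive at the second theorem.

**THEOREM 3.1** (Birge and Wets). *Let $P$ be a Borel probability measure with finite mean on $\Xi\subset R^N$, and let $\Xi_1,\dots,\Xi_L$ be a measurable partition of $\Xi$. For each $l$, let $C_l\supset\Xi_l$ be a nonempty closed convex set generated by $E_l$ and $D_l$. Let $v_0$ be lower semicontinuous, proper and convex on $R^N$, and let $v_1,\dots,v_m$ satisfy (3.1). Then*

$$
\int v_0(\xi)P(d\xi)\le\sup\sum_{l=1}^LV(\lambda_l,\mu_l), \tag{3.3}
$$

*where the supremum is over finitely supported nonnegative measures $\lambda_l$ on $E_l$ and $\mu_l$ on $D_l$ such that $\lambda_l(E_l)=p_l$ for all $l$ and*

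$$
\sum_{l=1}^La_{il}\cdot M(\lambda_l,\mu_l)=\sum_{l=1}^Lp_l\,a_{il}\cdot\bar\xi^l,\qquad i=1,\dots,m. \tag{3.4}
$$

Again, admitting all nonnegative Borel measures gives the statement in [3]. The right side of (3.4) equals $\int v_i\,dP+\sum_lp_l\alpha_{il}$. If this number is only known to lie in an interval, one may require the left side to lie in that interval instead. The feasible set then grows, so (3.3) remains valid.

**COROLLARY 3.2.** *In Theorem 3.1, let $C_l=\operatorname{co}E_l+\operatorname{pos}D_l$ with $E_l$ and $D_l$ finite. Of $v_0$ assume only that it is measurable, that its integral is defined, and that $v_0\le h$ on $\Xi$ for a lower semicontinuous proper convex function $h$ on $R^N$. Then (3.3) holds with $h$ and $\operatorname{rc}h$ in place of $v_0$ and $\operatorname{rc}v_0$ on the right.*

PROOF. Apply Theorem 3.1 to $h$. ∎

The measures constructed in § 2 depend on $v_0$ and $n$, whereas a measurable selection produces one pair that serves every convex function. Neither theorem asserts the existence of such a pair. It is used in [3, (3.16)–(3.17)] for a closing remark on nonlinear concave constraints, which we do not treat.

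## 4. An example

One might hope for a still shorter proof that bounds $v_0$ from *above* by an affine function and integrates. The following example shows that this does not give Theorem 2.1 in full.

Let $\Xi$ be the closed unit disk in $R^2$, let $E$ be the unit circle, and let $D=\{0\}$. Define

$$
v_0(\xi):=\sup_{s\text{ rational}}\big[2s\xi_2-s^2(1-\xi_1)\big]=
\begin{cases}
\xi_2^2/(1-\xi_1)&\text{if }\xi_1<1,\\
0&\text{if }\xi=(1,0),\\
+\infty&\text{otherwise.}
\end{cases}
$$

This function is lower semicontinuous, proper and convex. Take $\bar\xi=(1,0)$. Since $\bar\xi$ is an extreme point, the only admissible $\lambda$ is the unit mass there, and $U(\bar\xi)=0$.

At every other point of the circle, $v_0(\xi)=1+\xi_1$. Hence $(\bar\xi,2)$ lies in the closure of the graph of $v_0$ over $\Xi$. Neither an affine majorant on $\Xi$ nor the closed convex hull of that graph can therefore give a bound below 2. This is why the convex hull argument of § 1 has to descend to lower dimensions. In (2.5) the mean is matched exactly for every $n$, so boundary means need no separate treatment.

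## 5. Applications in stochastic programming

For linear recourse the passage to the limit is unnecessary. Fix $x$ and suppose that

$$
v_0(\xi)=Q(x,\xi):=\min\{q\cdot z\mid Wz=\xi-Tx,\ z\ge0\}
$$

is finite on $\Xi$. By linear programming duality, there are finitely many dual feasible points $\pi_1,\dots,\pi_n$ such that $v_0$ agrees on $\Xi$ with the maximum of its minorants $f_k(\xi)=\pi_k\cdot(\xi-Tx)$. Then (2.5) proves the bound directly. It also gives the exact excess of the constructed pair as a sum of nonnegative terms:

$$
V(\lambda,\mu)-\int v_0\,dP=\sum_{k=1}^n\Big[\sum_e\lambda_k(e)\big(v_0(e)-f_k(e)\big)+\sum_r\mu_k(r)\big(\operatorname{rc}v_0(r)-\pi_k\cdot r\big)\Big]. \tag{5.1}
$$

Consider the first example of [3, § 5]. There $\Xi=R^2_+$, the coordinates are independent exponential variables with mean $1/2$, and

$$
v_0(\xi)=\max(10\xi_1-5\xi_2,\ 10\xi_2-5\xi_1)\quad\text{on }\Xi.
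$$

Take $E=\{0\}$ and let $D$ consist of the two coordinate vectors, on each of which $\operatorname{rc}v_0=10$. The sets $A_1=\{\xi_1\ge\xi_2\}$ and $A_2=\{\xi_1<\xi_2\}$ each have probability $1/2$, with conditional means $(3/4,1/4)$ and $(1/4,3/4)$. Thus $\mu_1=(3/8,1/8)$ and $\mu_2=(1/8,3/8)$.

The middle term of (2.5) is $2(10\cdot\frac38-5\cdot\frac18)=6.25$, and the right side is $10$. These are the exact expectation and the mean value bound reported in [3]. By (5.1), the whole difference of $3.75$ arises from replacing the slope $-5$ by the recession value $10$ on a total weight of $1/4$.

## References

[1] Alfsen, E. M. (1971). *Compact Convex Sets and Boundary Integrals.* Springer-Verlag, Berlin.

[2] Bertsimas, D., Doan, X. V., Natarajan, K. and Teo, C.-P. (2010). Models for Minimax Stochastic Linear Optimization Problems with Risk Aversion. *Math. Oper. Res.* **35** 580–602.

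[3] Birge, J. R. and Wets, R. J-B. (1987). Computing Bounds for Stochastic Programming Problems by Means of a Generalized Moment Problem. *Math. Oper. Res.* **12** 149–162.

[4] Cartier, P., Fell, J. M. G. and Meyer, P.-A. (1964). Comparaison des mesures portées par un ensemble convexe compact. *Bull. Soc. Math. France* **92** 435–445.

[5] Edmundson, H. P. (1957). *Bounds on the Expectation of a Convex Function of a Random Variable.* Paper P-982, RAND Corporation, Santa Monica.

[6] Gassmann, H. and Ziemba, W. T. (1986). A Tight Upper Bound for the Expectation of a Convex Function of a Multivariate Random Variable. *Math. Programming Stud.* **27** 39–53.

[7] Kemperman, J. H. B. (1968). The General Moment Problem, a Geometric Approach. *Ann. Math. Statist.* **39** 93–122.

[8] Klebanov, I. (2023). Graph Convex Hull Bounds as Generalized Jensen Inequalities. arXiv:2304.04856.

[9] Madansky, A. (1959). Bounds on the Expectation of a Convex Function of a Multivariate Random Variable. *Ann. Math. Statist.* **30** 743–746.

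[10] Maggioni, F. and Spinelli, A. (2027). A Survey on Bounding Techniques for Stochastic Optimization Problems. arXiv:2612.50172.

[11] Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* **3** 147–162.

[12] Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press, Princeton, N.J.

[13] Timpanaro, A. M. (2021). A Convex Analysis Approach to Tight Expectation Inequalities. arXiv:2102.12352.
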